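# Complete and Stable Translation Invariants in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing a translation-invariant representation that distinguishes all inequivalent signals and is stable in both directions. For signals of length $n$, the known representations with these properties take at least quadratic time, and the faster ones fail on some inputs. We show that near-linear time suffices. An explicit map, computed with $O(n\log n)$ operations, embeds signals modulo cyclic shifts with polynomial distortion. A second map takes $\tilde O(n)$ operations and has distortion $\tilde O(n^2)$ for signals and $\tilde O(n^{3/2})$ for square images with $n$ pixels. It extends to every finite abelian group, to continuous translations of band-limited signals, and to lattice rotations and reflections. The construction applies the consecutive-pair lift of Karjol et al. to all level sets of the Fourier spectrum at once. We also show that any fixed choice of pairs must have quadratic size.

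## 1 Introduction

A standard way to build symmetry into a model is to write it as $\phi\circ\Phi$, where $\Phi$ is an invariant feature map and $\phi$ is unconstrained. Three properties of $\Phi$ matter. It should be *complete*, meaning that it separates all orbits, so that the model is universal. It should be *bi-Lipschitz* with moderate distortion, so that regular targets remain regular as functions of the features. It should also be cheap to evaluate (Dym and Gortler, 2022; Dym et al., 2025).

Even for cyclic shifts, completeness and stability have come at a quadratic price. The max filter bank of Cahill et al. (2022) has both, but uses $2n$ convolutions. Fast descriptors, such as the selective bispectrum, assume that no Fourier coefficient vanishes. To our knowledge, it has been open whether a complete invariant with polynomial distortion can be computed in subquadratic time.

Our starting point is an idea that Karjol et al. (2024) introduced for symmetry discovery. They replace a cyclic sequence by the unordered collection of its consecutive pairs and apply a permutation-invariant function. The orbit survives because overlapping pairs can be chained back together. This requires a genericity assumption, even for the cyclic group: $(0,1,0,2,0,3)$ and $(0,1,0,3,0,2)$ have the same pairs. In the Fourier domain the difficulty takes another form, since a chain of relative phases breaks at a vanishing coefficient.

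We therefore form one chain for every threshold $t$, linking consecutive coefficients among those of modulus greater than $t$, and integrate over $t$. No chain passes through a zero, and integration makes the result Lipschitz. All the chains together contain only linearly many distinct pairs.

### 1.1 Contributions

- We give a closed-form complete invariant for cyclic shifts of any length $n$, with $O(n\log n)$ cost and polynomial distortion (Theorem 1).
- For a finite abelian group of exponent $N$ acting diagonally on $\mathbb C^d$, we obtain cost $\tilde O(d)$ and distortion $\tilde O(Nd)$. The same construction handles tori of fixed dimension (Theorem 2).
- We extend these results to groups with such a subgroup of bounded index, including dihedral groups and the symmetries of a pixel grid (Theorem 3).

All constructions are deterministic, and all guarantees hold for every pair of inputs. For cyclic shifts they compare with earlier work as follows.

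| Representation | Complete | Distortion | Operations |
|---|---|---|---|
| Selective bispectrum (Mataigne et al., 2024) | no | infinite | $O(n\log n)$ |
| Monomial invariants (Cahill et al., 2020) | yes | upper Lipschitz bound only | $\Omega(n^2)$ |
| $2n$ generic max filters (Cahill et al., 2022) | yes | finite | $O(n^2\log n)$ |
| Many Gaussian max filters (Mixon and Qaddura, 2022) | yes | $O(n^{5/2+\epsilon})$ | $\Omega(n^2)$ |
| **Theorem 1** | yes | $O(n^5)$ | $O(n\log n)$ |
| **Theorem 2** | yes | $\tilde O(n^2)$ | $\tilde O(n)$ |

### 1.2 Related Work

#### 1.2.1 Bi-Lipschitz Invariants

Max filter banks and sorted coorbits are bi-Lipschitz whenever they are injective (Balan and Tsoukanis, 2023). Blum-Smith et al. (2025) record the bound $O(|G|^{5/2}\log^{1/2}|G|)$ of Mixon and Qaddura as the best general distortion bound for finite groups, with no restriction on cost. Differentiable shift invariants cannot be bi-Lipschitz (Cahill et al., 2023). Shafieasl and Phillips (2026) give an $O(n\log n)$ sketch for cyclic signals, whose recovery guarantee needs further assumptions and whose bi-Lipschitz bound is local.

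#### 1.2.2 Abelian Groups

Separating orbits by monomials with small supports is classical (Domokos, 2007). Cahill et al. (2020) turn such monomials into Lipschitz shift invariants, and theirs is the closest earlier construction. Bürgisser et al. (2021) decide orbit equality for tori from a basis of the lattice of invariant monomials on the support of the input. That basis changes discontinuously with the input. Propagating relative phases along a graph is familiar from phase retrieval (Alexeev et al., 2014).

#### 1.2.3 Borrowed Tools

The pairs that are consecutive in some level set form the horizontal visibility graph (Luque et al., 2009). Integration over level sets is the device behind the Lovász extension (Lovász, 1983). Keeping small certificates in a balanced tree follows Eppstein et al. (1997).

## 2 Proposed Method

### 2.1 Mathematical Preliminaries

Let a compact group $G$ act on a Euclidean space by linear isometries, and put $d_G(x,y)=\min_{g\in G}\|g\cdot x-y\|$.

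**Definition 2.1.** A map $\Phi$ has *distortion* at most $\beta/\alpha$, where $\alpha>0$, if for all $x,y$,
$$\alpha\, d_G(x,y)\le\|\Phi(x)-\Phi(y)\|\le\beta\, d_G(x,y).$$
Such a map is invariant and complete.

**Definition 2.2.** For $z\in\mathbb C^d$, write $z_j=a_ju_j$ with $a_j=|z_j|$ and $u_j$ on the unit circle $\mathbb T$. Take $u_j=1$ if $a_j=0$. The *level set* at $t\ge0$ is $S_t=\{j:a_j>t\}$. For an integer vector $m$, put $u^m=\prod_j u_j^{m_j}$.

An *operation* is an arithmetic operation, a comparison, a memory access, or an evaluation of $|\cdot|$, $\arg$ or $\exp$. Integer operations act on words of logarithmic length. The unitary Fourier transform on an abelian group of order $n$ costs $O(n\log n)$ operations and diagonalizes translations. We therefore work with diagonal actions on $\mathbb C^d$. Real signals form an invariant subset, to which all bounds restrict.

### 2.2 Problem statement

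Given a translation group acting on signals with $n$ entries, construct a map of distortion $n^{O(1)}$ that can be evaluated with $n(\log n)^{O(1)}$ operations. No inputs may be excluded.

### 2.3 Proposed framework

We begin with $\mathbb Z_n$, $n\ge2$. A shift $h$ acts by $z_k\mapsto\omega^{kh}z_k$, where $\omega=e^{2\pi i/n}$ and $0\le k<n$. Let $o_k$ be the order of $k$ in $\mathbb Z_n$.

Fix a prime power $q>1$ dividing $n$, and let $C_q=\{k:q\mid o_k\}$. For $k\in C_q$, choose $b_k\in\{1,\dots,o_k\}$ with $b_kk\equiv n/q\pmod n$, and put $y_k=u_k^{b_k}$. A shift multiplies all the $y_k$ with $a_k>0$ by the same phase. For $i<j$ in $C_q$, let
$$w_{ij}=\Big(\min(a_i,a_j)-\max_{l\in C_q,\ i<l<j}a_l\Big)_+ ,$$
where an empty maximum is $0$. This is the length of the set of $t$ for which $i$ and $j$ are consecutive in $S_t\cap C_q$. We sum the weighted pairs at their endpoints:
$$F^+_{q,i}=\sum_{j>i}w_{ij}\,y_i\bar y_j,\qquad F^-_{q,j}=\sum_{i<j}w_{ij}\,y_i\bar y_j,\qquad F^0_k=a_ku_k^{o_k}.\tag{1}$$
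Let $F$ collect these features over all $q$ and all indices.

**Theorem 1.** *For a suitable $\lambda=O(n^{3/2}\sqrt{\log n})$, the map $\Phi(z)=(\lambda a,F(z))$ has distortion $O(n^5)$ for $\mathbb Z_n$. It has $O(n\log n)$ coordinates and is computed with $O(n\log n)$ operations.*

*Proof. (Sketch)* The pairs of positive weight form a forest, so the sums in (1) determine their summands. Chaining pairs within a level set gives the relative phase of any two large coefficients. Rounding to roots of unity and applying the Chinese remainder theorem produces one shift that aligns them all. Complete proofs of all results are in Appendix B.

For images, pairs no longer suffice, because three frequencies can be dependent when no two are. We replace each member of a pair by a short list of generators.

Let $G=A\times\mathbb T^r$, where $A$ is a finite abelian group of exponent $N$, given as a product of cyclic groups. Let $G$ act on $\mathbb C^d$ through characters $\chi_1,\dots,\chi_d$. Their restrictions to $\mathbb T^r$ have frequencies $f_j\in\mathbb Z^r$ with $\|f_j\|_\infty\le B$, where $B\ge1$. Put
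$$H=N\,r!\,B^r .$$
The notation $\tilde O$ hides a factor $C\log_2^C(2d|A|B)$, with $C$ depending only on $r$. Finite groups are the case $r=0$, $B=1$.

**Definition 2.3.** For $T\subseteq[d]$, the set $\operatorname{base}(T)$ consists of those $j\in T$ for which $\chi_j$ is not in the group generated by $\{\chi_i:i\in T,\ i<j\}$. The *relations* on $T$ form the lattice
$$\operatorname{Rel}(T)=\Big\{m\in\mathbb Z^T:\prod_j\chi_j^{m_j}=1\Big\}.$$

Every base has at most $\ell=1+r+(r+1)\log_2(|A|\,r!\,B^r)$ elements (Lemma 3). On sets of this size, a few invariant monomials give a robust test for equivalence. Put $\delta_0=1/(4\ell+2)$.

**Lemma 1.** *Given $J\subseteq[d]$ with $|J|\le2\ell$, one can compute in $\tilde O(1)$ operations a list $M(J)$ of $\tilde O(1)$ relations on $J$, each of $\ell_1$-norm $\tilde O(H)$, with the following property. If $\zeta\in\mathbb T^J$ satisfies $|\zeta^m-1|\le\delta\le\delta_0$ for all $m\in M(J)$, then some $g\in G$ satisfies*
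$$|\zeta_j-\chi_j(g)|\le2\delta/N\qquad\text{for all }j\in J.$$
*If $r=0$, the list contains $Ne_j$ for every $j\in J$.*

Arrange $[d]$ in a balanced binary tree of intervals. For a node $P$ and $T\subseteq P$, put $J_P(T)=T$ if $P$ is a leaf. If $P$ has children $P'$ and $P''$, put
$$J_P(T)=\operatorname{base}(T\cap P')\cup\operatorname{base}(T\cap P'').$$
This set links the two halves of $P$.

Let $a_{P,1}\ge\dots\ge a_{P,|P|}$ be the moduli indexed by $P$, and let $a_{P,|P|+1}=0$. For $1\le c\le|P|$, let $T_{P,c}$ be the indices of the $c$ largest, with ties broken by index. Put $w_{P,c}=a_{P,c}-a_{P,c+1}$ and define
$$F_{P,c}(z)=w_{P,c}\,\big(u^m\big)_{m\in M(J_P(T_{P,c}))}.\tag{2}$$
Pad these vectors with zeros to a common length $\tilde O(1)$, and let $F$ collect them.

**Theorem 2 (Unified construction).** *For a suitable $\lambda=\tilde O(H)$, let $\Phi(z)=(\lambda a,F(z))$ with $F$ as in (2). Then:*

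*a) $\Phi$ has $\tilde O(d)$ coordinates and is computed with $\tilde O(d)$ operations.*

*b) If $r=0$, its distortion is $\tilde O(Nd)$.*

*c) For any $r$, its distortion is $\tilde O(H^4d)$.*

*Proof. (Sketch)* If two inputs have nearby features, then at some small threshold every node passes the test of Lemma 1. Group elements that agree on a base agree on the whole set. The local alignments therefore glue along the tree into one alignment of all large coordinates.

A second lift, to an unordered collection indexed by cosets, accounts for rotations and reflections.

**Theorem 3 (Finite extensions).** *Let $G$ be a closed subgroup of fixed index $s$ in a compact group $\Gamma$ of linear isometries. Let $\Phi$ have $p$ coordinates and distortion $\kappa$ for $G$. Then there is a map with $\tilde O(p)$ coordinates and distortion $\tilde O(p\kappa)$ for $\Gamma$. It is computed with $\tilde O(p)$ operations from the vectors $\Phi(\sigma\cdot x)$, where $\sigma$ runs over representatives of the $s$ cosets $G\sigma$. Here $\tilde O$ hides powers of $\log(2p)$ and constants depending on $s$.*

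*Proof. (Sketch)* The group $\Gamma$ permutes these $s$ vectors. The construction (2) applies to this permutation action, with gaps between sorted entries in place of moduli.

**Corollary 1.** *Each action below has a $1$-Lipschitz invariant $\Phi$, computed with $\tilde O(n)$ operations, with the stated distortion $\kappa$.*

| Data | Symmetry | $\kappa$ |
|---|---|---|
| Signals of length $n$ | cyclic shifts | $\tilde O(n^2)$ |
| Signals of length $n$ | shifts and reversal | $\tilde O(n^3)$ |
| Square images with $n$ pixels | periodic translations | $\tilde O(n^{3/2})$ |
| Square images with $n$ pixels | periodic translations, quarter turns, reflections | $\tilde O(n^{5/2})$ |
| Trigonometric polynomials of degree $n$ | all real translations | $\tilde O(n^5)$ |

*Every continuous invariant function $\psi$ equals $\phi\circ\Phi$ for a continuous $\phi$. If $\psi$ is $L$-Lipschitz, then $\phi$ can be taken $\kappa L$-Lipschitz.*

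*Proof.* Apply Theorems 2 and 3 after the Fourier transform, and rescale. For images, $N=\sqrt n$. For trigonometric polynomials, $H=n$. The orbit space is complete, so the image of $\Phi$ is closed. On that image, $\psi\circ\Phi^{-1}$ is well defined and continuous, or $\kappa L$-Lipschitz, respectively. Extend it by the Tietze or McShane theorem. ∎

## 3 Discussion

The sets of coefficients that interact in (1) and (2) depend on the input. A standard support argument shows why this matters.

**Theorem 4.** *Let $n\ge5$ be prime. Consider a complete family of shift invariants on $\mathbb R^n$, each depending only on $z_0$ and on a fixed set of at most $s\ge2$ of the coefficients $z_1,\dots,z_{(n-1)/2}$. The family has at least $(n-1)(n-3)/(4s(s-1))$ members.*

*Proof.* Suppose no member involves both $z_i$ and $z_j$. Compare the signals with $(z_i,z_j)=(1,1)$ and $(1,\omega)$, all other listed coefficients being zero. They are inequivalent, since only the trivial shift fixes $z_i$. A member that omits $j$ sees equal inputs. A member that omits $i$ sees inputs related by a shift. Hence the family is not complete. So all $\binom{(n-1)/2}{2}$ pairs must be covered, and each member covers at most $\binom s2$. ∎

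Thus quadratically many pairs must be available, although each input needs only linearly many of them.

## 4 Limitations and Conclusion

Translation invariants can be complete, polynomially stable and about as cheap as the Fourier transform. The running times are optimal up to logarithmic factors, since the input must be read. We do not claim that the distortion exponents are optimal. Costs are counted in exact arithmetic, and we report no experiments. Groups without a large abelian subgroup are not covered.

## Appendix

Section A illustrates the cyclic construction. Section B contains the proofs.

## A Illustration

Take $n=q=5$ and $(a_1,a_2,a_3,a_4)=(3,1,0,2)$. The fixed chain $(1,2),(2,3),(3,4)$ breaks at the third coefficient. The level set within $C_5$ is $\{1,2,4\}$ for $0\le t<1$ and $\{1,4\}$ for $1\le t<2$. Hence $w_{12}=w_{24}=w_{14}=1$, and the other weights vanish. With $y_1=u_1$, $y_2=u_2^3$ and $y_4=u_4^4$, the pooled features are
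$$F^+_{5,1}=y_1\bar y_2+y_1\bar y_4,\quad F^+_{5,2}=y_2\bar y_4,\quad F^-_{5,2}=y_1\bar y_2,\quad F^-_{5,4}=y_1\bar y_4+y_2\bar y_4 .$$

## B Complete Proofs

### B.1 Common tools

**Rounding.** If $\xi$ is a nearest $D$-th root of unity to $\zeta\in\mathbb T$, then
$$|\zeta-\xi|\le\tfrac2D\,|\zeta^D-1|.\tag{3}$$
Distinct $D$-th roots of unity are at distance at least $4/D$. Both facts follow from $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. For vectors of phases we also use $|\zeta^m-\xi^m|\le\sum_j|m_j|\,|\zeta_j-\xi_j|$.

**Duality.** A vector $\xi\in\mathbb T^T$ equals $(\chi_j(g))_{j\in T}$ for some $g\in G$ if and only if $\xi^m=1$ for all $m\in\operatorname{Rel}(T)$. This is Pontryagin duality for the image of $G$, which is a closed subgroup of $\mathbb T^T$.

**Lipschitz bounds.** Let $Z$ be the set where a modulus vanishes or two moduli coincide. A continuous map that is smooth off $Z$, with derivative of norm at most $\lambda$ there, is $\lambda$-Lipschitz. Indeed, $Z$ is a proper real algebraic set, so a segment with an endpoint outside $Z$ meets it finitely often. Other segments follow by continuity. Off $Z$ we write $u_j=e^{i\theta_j}$, so that a unit tangent vector satisfies $\sum_j(\dot a_j^2+a_j^2\dot\theta_j^2)=1$.

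**Lemma 2.** *Let $F$ be invariant and $\lambda$-Lipschitz. Suppose that $d_G(z,z')\le K\|F(z)-F(z')\|$ whenever $z$ and $z'$ have the same moduli. Then $\Phi=(\lambda a,F)$ has distortion at most $\sqrt2\,(1+2K\lambda)$.*

*Proof.* The map $\Phi$ is invariant and $\sqrt2\lambda$-Lipschitz. Let $\varepsilon=\|\Phi(z)-\Phi(z')\|$, and let $z''$ have the moduli of $z$ and the phases of $z'$. Then $\|z''-z'\|\le\varepsilon/\lambda$, so $\|F(z)-F(z'')\|\le2\varepsilon$. Hence $d_G(z,z')\le2K\varepsilon+\varepsilon/\lambda$. ∎

In the lower bounds of B.2 and B.4, the inputs $z,z'$ have the same moduli. We put $\zeta_j=u_j'/u_j$ and let $\varepsilon>0$ be any upper bound on $\|F(z)-F(z')\|$. The $j$-th coordinate of $g\cdot z-z'$ then has modulus $a_j|\zeta_j-\chi_j(g)|$.

### B.2 Proof of Theorem 1

**Step 1: The pairs form a forest.** Fix $q$. Form a bipartite graph with vertices $k^+,k^-$ for $k\in C_q$, and an edge $i^+j^-$ whenever $i<j$ and $w_{ij}>0$.

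A vertex $i^+$ has at most one neighbor of modulus at least $a_i$, because $i<j<j'$ and $a_j\ge a_i$ force $w_{ij'}=0$. The same holds for the vertices $j^-$. A vertex of least modulus on a cycle would have two such neighbors. So the graph is a forest, and it has fewer than $2n$ edges.

**Step 2: Cost.** Every edge joins an index to the nearest index on one side whose modulus is at least as large. A stack scan in each direction finds these indices, together with the largest intervening modulus, in $O(n)$ operations. There are at most $\log_2n$ values of $q$.

For the exponents, take $b_k\equiv(o_k/q)\,(k/\gcd(k,n))^{-1}\pmod{o_k}$. This needs one run of Euclid's algorithm for each $k$. The total cost is $O(n\log n)$.

**Step 3: Upper bound.** Each term $w_{ij}y_i\bar y_j$ is invariant. It is continuous because $w_{ij}$ is continuous and at most $\min(a_i,a_j)$.

The edges at either vertex $k^+$ or $k^-$ have total weight at most $a_k$. Along a unit tangent vector, the absolute derivatives of the terms for a given $q$ therefore sum to at most
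$$\sum_{\text{edges}}\Big(|\dot w_{ij}|+n\,w_{ij}\big(|\dot\theta_i|+|\dot\theta_j|\big)\Big)\le4n+2n\sum_ka_k|\dot\theta_k|\le6n^{3/2}.$$
Each term occurs in two features. The map $F^0$ is invariant and $n$-Lipschitz. So $F$ is $\lambda$-Lipschitz with $\lambda=O(n^{3/2}\sqrt{\log n})$.

**Step 4: Chaining.** Delete an edge $i^+j^-$, and consider the remaining component of $i^+$. The sum of its $F^+$ features minus the sum of its $F^-$ features is $w_{ij}y_i\bar y_j$, because internal edges cancel. The inputs $z$ and $z'$ have the same forest and weights. By Cauchy–Schwarz,
$$w_{ij}\,|\zeta_i^{b_i}-\zeta_j^{b_j}|\le\sqrt{2n}\,\varepsilon\qquad\text{for every edge.}$$

Now take any $i,j\in C_q$. For $t<\min(a_i,a_j)$, they are joined by a chain of consecutive pairs in $S_t\cap C_q$. Apply the triangle inequality along this chain and integrate over $t$. Each edge occurs for a length of at most its weight, so
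$$\min(a_i,a_j)\,|\zeta_i^{b_i}-\zeta_j^{b_j}|\le(2n)^{3/2}\varepsilon.\tag{4}$$

**Step 5: Finding the shift.** Let $\xi_k=\omega^{kh_k}$ be a nearest $o_k$-th root of unity to $\zeta_k$. Here $h_k$ is defined modulo $o_k$. The feature $F^0_k$ gives $a_k|\zeta_k^{o_k}-1|\le\varepsilon$. By (3),
$$a_k|\zeta_k-\xi_k|\le2\varepsilon,\qquad a_k|\zeta_k^{b_k}-\xi_k^{b_k}|\le2\varepsilon.$$

Put $\tau=2n^{5/2}\varepsilon$. For $i,j\in S_\tau\cap C_q$, these bounds and (4) give
$$|\xi_i^{b_i}-\xi_j^{b_j}|\le\big((2n)^{3/2}+4\big)\varepsilon/\tau<4/n.$$
So these two $n$-th roots of unity are equal. Since $\xi_k^{b_k}=\omega^{(n/q)h_k}$, this says that $h_i\equiv h_j\pmod q$.

As $q$ was arbitrary, $h_i\equiv h_j\pmod{\gcd(o_i,o_j)}$ for all $i,j\in S_\tau$. The Chinese remainder theorem gives $h$ with $h\equiv h_k\pmod{o_k}$ for all $k\in S_\tau$. This shift has error at most $2\varepsilon$ in each coordinate of $S_\tau$, and at most $2\tau$ in the others. Hence $d_G(z,z')\le2\tau\sqrt n=4n^3\varepsilon$. Lemma 2 completes the proof. ∎

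### B.3 Short relations and the proof of Lemma 1

Put $Q=2\ell(r+1)H=\tilde O(H)$.

**Lemma 3.** *Let $T\subseteq[d]$.*

*a) The base of $T$ has at most $\ell$ elements. If $T$ is contained in a node $P$, then $\operatorname{base}(T)=\operatorname{base}(J_P(T))\subseteq J_P(T)$.*

*b) Let $I\subseteq T$ index a basis of the rational span of $\{f_j:j\in T\}$. There is an integer $D\in[N,H]$ and, for each $j\in T\setminus I$, a relation*
$$\rho_j=De_j-\sum_{i\in I}c_{ji}e_i,\qquad|c_{ji}|\le H.$$
*A relation whose entries outside $I$ lie in $[0,D]$, with at most $2\ell$ of them nonzero, has $\ell_1$-norm at most $Q$.*

*c) For $j\in T\setminus\operatorname{base}(T)$, some relation of $\ell_1$-norm at most $Q$ has entry $1$ at $j$ and is otherwise supported on $\operatorname{base}(T)$. Moreover, $\operatorname{Rel}(T)$ is generated by relations of $\ell_1$-norm at most $Q$.*

*Proof.* a) Scan the base in order. At most $r$ of its elements enlarge the rational span of the frequencies. While that span is a fixed space $U$, the group generated so far lies in $\hat A\times(\mathbb Z^r\cap U)$, where $\hat A$ is the character group of $A$. Its index there is at most $|A|\,r!\,B^r$, because the index of a lattice in its saturation divides every maximal minor of a basis. Each further base element at least halves the index. There are at most $r+1$ spaces $U$, which gives the size bound.

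For the second claim, every index dropped in passing from $T$ to $J_P(T)$ has a character generated by earlier retained ones. Dropping these indices changes none of the groups generated by initial segments.

b) Let $\Delta$ be the absolute value of a nonzero maximal minor of $(f_i)_{i\in I}$, with $\Delta=1$ if $I$ is empty. By Cramer's rule, $\Delta f_j$ is an integer combination of the $f_i$. Both $\Delta$ and the coefficients are at most $r!\,B^r$ in absolute value. Multiplying by $N$ removes the $A$-part of the character, so we may take $D=N\Delta$.

Every relation $m$ equals $\sum_{j\notin I}(m_j/D)\rho_j$, since the difference is a rational dependence among the independent vectors $f_i$. The norm bound follows from $\|\rho_j\|_1\le(r+1)H$.

c) Choose $I\subseteq\operatorname{base}(T)$. A relation with entry $1$ at $j$ and the required support exists, since the base generates $\chi_j$. Subtract multiples of the $\rho_i$ with $i\in\operatorname{base}(T)\setminus I$ to bring those entries into $[0,D)$, and apply b).

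Subtracting multiples of the relations just constructed moves any relation onto the base. Relations on the base are generated by the $\rho_i$ together with the relations whose entries outside $I$ lie in $[0,D)$. All of these have norm at most $Q$. ∎

**Proof of Lemma 1.** Choose $I\subseteq J$ greedily, and take $D$ and $\rho_j$ from Lemma 3b. For a relation $m$, let $\operatorname{red}(m)$ be obtained by subtracting multiples of the $\rho_j$ so that the entries outside $I$ lie in $[0,D)$. The list $M(J)$ consists of

- the relations $\rho_j$ for $j\in J\setminus I$, and
- the relations $\operatorname{red}(2^\nu m)$, for $m$ in a basis of $\operatorname{Rel}(J)$ and integers $0\le\nu\le\log_2D$.

The lattice $\operatorname{Rel}(J)$ is defined by integer equations and congruences of total bit length $\tilde O(1)$. A basis can be computed in time polynomial in that length, using the Hermite normal form (Kannan and Bachem, 1979). The norm bound is Lemma 3b. If $r=0$, then $I$ is empty and $\rho_j=Ne_j$.

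Now let $\zeta$ satisfy the hypothesis. The $f_i$ with $i\in I$ are independent, so we can multiply $\zeta$ by some $(\chi_j(g_0))_j$, with $g_0\in\mathbb T^r$, to make $\zeta_i=1$ on $I$. This does not change $\zeta^m$ for any relation $m$.

The relations $\rho_j$ now give $|\zeta_j^D-1|\le\delta$. Let $\xi_j$ be a nearest $D$-th root of unity to $\zeta_j$. Then $|\zeta_j-\xi_j|\le2\delta/D$, and $\xi_i=1$ on $I$. In particular $\xi^{\rho_j}=1$. For each basis relation $m$ and each allowed $\nu$,
$$\big|(\xi^m)^{2^\nu}-1\big|=\big|\xi^{\operatorname{red}(2^\nu m)}-1\big|\le\delta+2\delta|J|<1.$$

Suppose $\xi^m\ne1$. Its argument has absolute value in $[2\pi/D,\pi]$. Doubling it at most $\log_2D$ times brings that value into $[\pi/2,\pi]$, contradicting the last display. So $\xi^m=1$ for every relation $m$. By duality, $\xi=(\chi_j(g))_j$ for some $g$. Undoing $g_0$ and using $D\ge N$ finishes the proof. ∎

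### B.4 Proof of Theorem 2

**Step 1: Cost.** The tree has $O(\log 2d)$ levels, so there are $\tilde O(d)$ pairs $(P,c)$. Merge-sort the moduli up the tree, storing $\operatorname{base}(T_{P,c})$ for each pair. The intersection of $T_{P,c}$ with a child $P'$ is either empty or equal to some $T_{P',c'}$, and the merge supplies $c'$. So $J_P(T_{P,c})$ is a union of two stored bases. By Lemma 3a, its base is $\operatorname{base}(T_{P,c})$. That base and the vector (2) are computed in $\tilde O(1)$ operations, by Hermite normal forms and Lemma 1. This proves a).

**Step 2: Upper bound.** The vector $F_{P,c}$ is invariant because its exponents are relations. Where $w_{P,c}>0$, the set $T_{P,c}$ is locally constant and indexes nonzero coordinates. Every entry of $F_{P,c}$ has modulus at most $w_{P,c}$. So $F_{P,c}$ is continuous everywhere.

Off $Z$, the derivative of an entry is at most $|\dot w_{P,c}|+Q\,w_{P,c}\max_{j\in T_{P,c}}|\dot\theta_j|$. We have $\sum_c\dot w_{P,c}^2\le4\sum_{j\in P}\dot a_j^2$. Since $\sum_{c:\,j\in T_{P,c}}w_{P,c}=a_j$, we also have
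$$\sum_cw_{P,c}^2\max_{j\in T_{P,c}}\dot\theta_j^2\le\sum_{j\in P}a_j^2\dot\theta_j^2 .$$
Each index lies in $O(\log2d)$ nodes, and each vector (2) has $\tilde O(1)$ entries. Hence $F$ is $\lambda$-Lipschitz with $\lambda=\tilde O(H)$.

**Step 3: Integrating the local errors.** Write $J_P^t=J_P(S_t\cap P)$, and put
$$\delta_P(t)=\max_{m\in M(J^t_P)}|\zeta^m-1|,\qquad\delta(t)=\sum_P\delta_P(t),$$
where an empty maximum is $0$. For $t\in[a_{P,c+1},a_{P,c})$ we have $S_t\cap P=T_{P,c}$. By Cauchy–Schwarz,
$$\int_0^\infty\delta(t)\,dt\le\sum_{P,c}\|F_{P,c}(z)-F_{P,c}(z')\|\le E,\qquad E=\tilde O(\sqrt d)\,\varepsilon.\tag{5}$$
Whenever $\delta(t)\le\delta_0$, Lemma 1 gives for every node $P$ an element $g_P$ with
$$|\zeta_j-\chi_j(g_P)|\le2\delta_P(t)/N\qquad\text{for }j\in J_P^t.\tag{6}$$

**Step 4: Finite groups.** Let $r=0$. By (5), some $t\le2E/\delta_0$ has $\delta(t)\le\delta_0$. Fix this $t$. Let $\xi_j$ be a nearest $N$-th root of unity to $\zeta_j$. The number $\chi_j(g_P)$ is an $N$-th root of unity, and the right side of (6) is less than $2/N$. So $\chi_j(g_P)=\xi_j$ on $J_P^t$.

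We claim that $\chi_j(g_P)=\xi_j$ on all of $S_t\cap P$. This holds at leaves. Suppose it holds for a child $P'$ of $P$. Then $\chi_j(g_P)=\chi_j(g_{P'})$ for $j\in\operatorname{base}(S_t\cap P')$. These characters generate all those indexed by $S_t\cap P'$, so the equality holds on that whole set. Applying this to both children proves the claim by induction.

Let $g$ be the element at the root. The leaf $\{j\}$ carries the feature $a_ju_j^N$. By (3), $a_j|\zeta_j-\chi_j(g)|\le2\varepsilon$ for $j\in S_t$. The other coordinates have error at most $2t$. Therefore
$$d_G(z,z')\le2\sqrt d\,\max(\varepsilon,t)=\tilde O(d)\,\varepsilon.$$
Since $H=N$, Lemma 2 proves b).

**Step 5: Approximate gluing for general $r$.** Define
$$\eta(t)=\min_{g\in G}\max_{j\in S_t}|\zeta_j-\chi_j(g)|.$$
We claim that $\eta(t)\le\tilde O(H)\,\delta(t)$. If $\delta(t)>\delta_0$, this follows from $\eta\le2$. Otherwise take the elements in (6).

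Let $P'$ be a child of $P$. By Lemma 3a, the base of $S_t\cap P'$ lies in both $J_P^t$ and $J_{P'}^t$. So on this base, the values at $g_P$ and $g_{P'}$ differ by at most $2(\delta_P(t)+\delta_{P'}(t))$. By Lemma 3c,
$$|\chi_j(g_P)-\chi_j(g_{P'})|\le2Q\big(\delta_P(t)+\delta_{P'}(t)\big)\qquad\text{for all }j\in S_t\cap P'.$$
Sum this along the path from the leaf $\{j\}$ to the root, and use (6) at the leaf. This gives $\eta(t)\le(4Q+2)\delta(t)$, as claimed.

By (5), $\int_0^\infty\eta\le E'$, where $E'=(4Q+2)E$. Since $\eta$ is nonincreasing, $\eta(t)\le E'/t$. Applying this at thresholds increasing to $t$ gives
$$|\zeta^m-1|\le\|m\|_1E'/t\quad\text{for every relation }m\text{ supported on }\{j:a_j\ge t\}.\tag{7}$$

**Step 6: One element for all thresholds.** Scan $S_0$ in order of decreasing modulus, and greedily choose $I$ indexing a basis of the rational span of its frequencies. Take $D$ and $\rho_j$ from Lemma 3b. By the greedy choice, $\rho_j$ is supported on indices of modulus at least $a_j$.

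Replace $z'$ by a translate under $\mathbb T^r$ so that $\zeta_i=1$ on $I$. This affects neither $d_G(z,z')$ nor (7). Let $\xi_j$ be a nearest $D$-th root of unity to $\zeta_j$. Applying (7) to $\rho_j$ and then (3) gives
$$a_j|\zeta_j-\xi_j|\le2(r+1)HE'/D\qquad\text{for }j\in S_0.\tag{8}$$

Put $\tau=(2r+3)QHE'$. For $m\in\operatorname{Rel}(S_\tau)$ with $\|m\|_1\le Q$, the bounds (7), (8) and $D\le H$ give
$$|\xi^m-1|\le\frac{QE'}{\tau}+\frac{2(r+1)QHE'}{D\tau}\le\frac1D .$$
Since $\xi^m$ is a $D$-th root of unity, it equals $1$. These relations generate $\operatorname{Rel}(S_\tau)$ by Lemma 3c. By duality, some $g$ has $\chi_j(g)=\xi_j$ on $S_\tau$.

This $g$ has error at most $\tau$ in each coordinate of $S_\tau$, by (8), and at most $2\tau$ in the others. Hence $d_G(z,z')\le2\tau\sqrt d=\tilde O(H^3d)\,\varepsilon$. Lemma 2 proves c). ∎

### B.5 Proof of Theorem 3

We may assume that $s\ge2$ and that the $p$ coordinates of $\Phi$ are real.

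**Step 1: Lifting to rows.** Let $\alpha,\beta$ be the Lipschitz bounds of $\Phi$. Let $X(x)\in\mathbb R^{s\times p}$ have rows $\Phi(\sigma\cdot x)$. Acting on $x$ by $\Gamma$ permutes these rows. Write $d_{\rm row}$ for the Frobenius distance modulo row permutations. Then
$$\alpha\,d_\Gamma(x,x')\le d_{\rm row}\big(X(x),X(x')\big)\le\sqrt s\,\beta\,d_\Gamma(x,x').$$
The left inequality holds because the row $\Phi(x)$ must be matched with some $\Phi(\sigma\cdot x')$. The right one follows by first aligning $x$ with $x'$. It remains to construct a map of cost and distortion $\tilde O(p)$ for row permutations.

**Step 2: Features.** Index the $d=p(s-1)$ gaps by $j=(l,k)$, with $l\in[p]$ and $1\le k<s$, in a fixed order. Let $a_j$ be the difference between the $k$-th and $(k+1)$-th largest entries of column $l$. When $a_j>0$, let $U_j\subseteq[s]$ be the set of rows holding the $k$ largest entries. Column $l$ is then its minimum times the all-ones vector, plus
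$$\sum_ka_{(l,k)}\mathbf 1_{U_{(l,k)}}.\tag{9}$$

Redefine $\operatorname{base}(T)$ to keep $j$ when $U_j$ splits a class of the partition of $[s]$ generated by the earlier sets. A base has at most $s-1$ elements. The identity $\operatorname{base}(T)=\operatorname{base}(J_P(T))$ holds for the same reason as before.

Define $w_{P,c}$ and $J=J_P(T_{P,c})$ as in (2), using a fixed tie-breaking rule for $U_j$ when $a_j=0$. Let $F_{P,c}$ be $w_{P,c}$ times a fixed-length injective binary encoding of two items: the set $J$, and the lexicographically sorted rows of the incidence matrix of $(U_j)_{j\in J}$. The encoding has length $\tilde O(1)$. The algorithm of B.4 computes all these features in $\tilde O(p)$ operations.

Where $w_{P,c}>0$, the encoding is invariant and locally constant. So $F$ is invariant, continuous and piecewise linear. Sorting and taking successive differences are $O(1)$-Lipschitz, so $F$ is $\lambda$-Lipschitz with $\lambda=\tilde O(1)$. Append $\lambda$ times the sorted columns to $F$.

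**Step 3: Lower bound.** The proof of Lemma 2 applies with sorted columns in place of moduli and column orderings in place of phases. So it suffices to consider $X,X'$ with equal sorted columns and $\|F(X)-F(X')\|\le\varepsilon$, where $\varepsilon>0$.

Distinct encodings are at distance at least $1$. As in (5), the thresholds at which some node has different encodings form a set of measure at most $E=\tilde O(\sqrt p)\,\varepsilon$. Choose $t\le2E$ outside this set. For every node $P$, some row permutation $\pi_P$ sends $U_j$ to $U'_j$ for all $j\in J_P^t$.

We claim that $\pi_P$ does so for all $j\in S_t\cap P$. This holds at leaves. If it holds for a child $P'$, then $\pi_{P'}^{-1}\pi_P$ fixes every set in the base of $S_t\cap P'$. It therefore fixes every class of the partition they generate, and hence every $U_j$ with $j\in S_t\cap P'$. The claim follows by induction.

The permutation at the root thus matches all sets $U_j$ with $a_j>t$. By (9), the entries of the aligned matrices differ by at most $st$. Hence $d_{\rm row}(X,X')\le st\sqrt{sp}=\tilde O(p)\,\varepsilon$. Combining this with Steps 1 and 2 proves the theorem. ∎

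## References

- B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon (2014). Phase retrieval with polarization. *SIAM J. Imaging Sci.*
- R. Balan and E. Tsoukanis (2023). G-invariant representations using coorbits: bi-Lipschitz properties; and injectivity properties. arXiv:2308.11784, arXiv:2310.16365.
- B. Blum-Smith, H. Derksen, D. G. Mixon, Y. Qaddura and B. Vose (2025). Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
- P. Bürgisser, M. L. Doğan, V. Makam, M. Walter and A. Wigderson (2021). Polynomial time algorithms in invariant theory for torus actions. *CCC.*
- J. Cahill, A. Contreras and A. Contreras-Hip (2020). Complete set of translation invariant measurements with Lipschitz bounds. *Appl. Comput. Harmon. Anal.*
- J. Cahill, J. W. Iverson, D. G. Mixon and D. Packer (2022). Group-invariant max filtering. arXiv:2205.14039.
- J. Cahill, J. W. Iverson and D. G. Mixon (2023). Towards a bilipschitz invariant theory. arXiv:2305.17241.
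- M. Domokos (2007). Typical separating invariants. *Transform. Groups.*
- N. Dym and S. J. Gortler (2022). Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
- N. Dym et al. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
- D. Eppstein, Z. Galil, G. F. Italiano and A. Nissenzweig (1997). Sparsification: a technique for speeding up dynamic graph algorithms. *J. ACM.*
- R. Kannan and A. Bachem (1979). Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*
- P. Karjol, R. Kashyap, A. Gopalan and Prathosh A. P. (2024). A unified framework for discovering discrete symmetries. *AISTATS.* arXiv:2309.02898.
- L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art.*
- B. Luque, L. Lacasa, F. Ballesteros and J. Luque (2009). Horizontal visibility graphs: exact results for random time series. *Phys. Rev. E.*
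- S. Mataigne, J. Mathe, S. Sanborn, C. Hillar and N. Miolane (2024). The selective G-bispectrum and its inversion: applications to G-invariant networks. *NeurIPS.*
- D. G. Mixon and Y. Qaddura (2022). Injectivity, stability, and positive definiteness of max filtering. arXiv:2212.11156.
- H. Shafieasl and J. M. Phillips (2026). Rotation-invariant sketches for cyclic signals and shape comparison. arXiv:2605.27498.
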